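# Integrating overlapping causal structures of bounded degree and treewidth with polynomial delay

Claude

*Autonomous unpublished manuscript*

## Abstract

The ION algorithm of Tillman, Danks and Glymour searches for every causal structure that agrees with partial ancestral graphs (PAGs) learned over overlapping sets of variables. Its soundness and completeness guarantees come at superexponential cost. We obtain both guarantees with polynomial delay and polynomial space for any two input PAGs of bounded degree and bounded treewidth. Nothing is assumed about the overlap, the number of unshared variables, or the sparsity of the joint structure. The algorithm lists each consistent causal diagram exactly once. The same method decides consistency and finds all entailed causal relationships in polynomial time. For any fixed number of sparse inputs with connected union, we list the consistent PAGs of bounded treewidth with polynomial delay, and we extend this to conflicting inputs. Without a restriction on the output, consistency is NP-hard for a constant number of inputs whose components have at most four nodes.

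## 1 Introduction

Two studies of one system seldom record the same variables. Successive rounds of a survey, for example, keep some questions and replace others. A causal discovery algorithm can turn each dataset into a PAG, and one then asks which structures over all of the variables agree with these PAGs. Tillman, Danks and Glymour [1] introduced the ION algorithm for this problem. Their Theorems 3.1 and 3.2 state that it returns exactly the consistent PAGs. They also note that it takes superexponential time, and they identify memory use and conflicting inputs as obstacles in higher dimensions.

Later work improved the statistical and practical sides of the search. IOD [2] pools independence tests across datasets, and has been extended to tiered background knowledge [3] and federated data [4]. Other methods hand the constraints to a satisfiability solver [5][6][7] or an answer set solver [8]. To our knowledge, none of these has a polynomial time guarantee, even for deciding whether two tree-shaped PAGs are consistent. Complete reasoning about one unrestricted PAG is already NP-hard once a single additional arrowhead is imposed [9].

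Sparse inputs do not give a sparse search space. Take two binary trees directed away from a common root, which is their only shared variable. Any set of bidirected edges between the leaves of one and the leaves of the other is consistent with both. On $n$ variables this gives $2^{\Omega(n^2)}$ consistent PAGs, some of treewidth $\Omega(n)$. Section 3 gives inputs made of paths for which *every* consistent structure has large treewidth.

We show that two PAGs of bounded degree and treewidth can nevertheless be integrated soundly and completely with polynomial delay. The proof rests on two structural results. First, in every consistent structure the ancestors of the shared variables induce a graph of bounded treewidth. Second, variables that cannot be such ancestors constrain this graph only through conditions on single edges. To turn these results into an algorithm we use two known techniques: the search for supergraphs of bounded treewidth studied by de Oliveira Oliveira [10], and the reverse search of Avis and Fukuda [11].

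Section 2 fixes terminology and states the results we cite. Section 3 gives the algorithm and its guarantees. Section 4 treats more than two datasets and conflicting inputs, and section 5 concludes.

## 2 Formal preliminaries

A *causal diagram*, or *diagram*, is a graph with directed and bidirected edges and no directed cycle. A pair of nodes may carry both kinds of edge. A bidirected edge stands for a latent common cause, and *separation* means d-separation in the DAG where these causes are made explicit. Every node is its own ancestor. A set is *ancestral* if it contains all of its ancestors. We write $D[W]$ for an induced subgraph, and $u \mathbin{*\!\!\to} v$ for an edge *into* $v$, that is, one with an arrowhead at $v$.

The *projection* $D^O$ of $D$ onto a set $O$ has an edge $x\to y$ if $D$ has a directed path from $x$ to $y$ with no interior node in $O$. It has an edge $x\leftrightarrow y$ if $D$ has a collider-free path into both $x$ and $y$ with no interior node in $O$. Every node on such a *projection path* is an ancestor of $O$. Projection preserves separation and ancestry within $O$, and can be carried out in stages. Any DAG with latent variables is represented by its projection. As in [1], there is no selection bias.

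A *collider path* is a path whose interior nodes are all colliders; single edges count. It is *minimal* if no proper subsequence with the same endpoints is a collider path. It is *inducing* if each interior node is an ancestor of an endpoint. An inducing walk between distinct nodes, defined in the same way, can be shortened to an inducing path without losing an arrowhead at either endpoint. If an inducing path has a tail at one endpoint, then by acyclicity that endpoint is an ancestor of the other.

An *ancestral graph* is a diagram in which no bidirected edge joins a node to one of its ancestors. It is a *maximal ancestral graph* (MAG) if the endpoints of every inducing path are adjacent. The graph $\mathrm{MAG}(D)$ joins the pairs that have an inducing path in $D$. Its edges point from ancestor to descendant, and are bidirected when neither node is an ancestor of the other. It has the same separations and ancestral relations as $D$ [12].

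A *PAG* $G$ represents a Markov equivalence class of MAGs, called its *members*. It has their common skeleton and the marks on which they agree, with circles elsewhere. Its edges are therefore of the forms $\to$, $\leftrightarrow$, ∘→ and ∘–∘. A path $v_0,\dots,v_r$ is *possibly directed* if no edge $v_jv_{j+1}$ is into $v_j$, and $v_0$ is then a *possible ancestor* of $v_r$. A path $a,q_1,\dots,q_r,b,z$ with $r\ge1$ is *discriminating* for $b$ if $a$ and $z$ are nonadjacent and each $q_j$ is a collider on the path and a parent of $z$. We use the following facts, where $G$ is a PAG.

- **(F1)** If $u \mathbin{*\!\!\to} v$ in $G$ and an edge $vz$ has a circle at $v$, then $u \mathbin{*\!\!\to} z$ in $G$ [13, Lemma A.1].
- **(F2)** If $x$ is a possible ancestor of $y$, then $G$ has no edge $y \mathbin{*\!\!\to} x$ [14, Lemma 7.5].
- **(F3)** One can compute in polynomial time a member of $G$ in which each ∘→ becomes $\to$ and each ∘–∘ becomes a directed edge [13, Theorem 2]. We call it *canonical*.
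- **(F4)** All members have the same unshielded colliders. If a path is discriminating for $b$ in two members, then $b$ is a collider on it in both or in neither [15].
- **(F5)** Two MAGs are Markov equivalent if and only if they have the same minimal collider paths [16].

A diagram $D$ *fits* $G$ if $\mathrm{MAG}(D)$ is a member of $G$. Its skeleton is then contained in that of $G$. Given PAGs $G_i$ on sets $V_i$, put $V=\bigcup_i V_i$ and $n=|V|$. A diagram $H$ on $V$ is *consistent* if $H^{V_i}$ fits $G_i$ for every $i$. A PAG on $V$ is consistent if its members are. This is the notion of consistency in [1].

Degree, treewidth, and unions used in treewidth bounds refer to skeletons. An algorithm has *polynomial delay* if it spends polynomial time before its first output, between outputs, and after its last output.

A *labelled graph* carries labels from a fixed finite set on its nodes and edge ends. Monadic second-order (MSO) formulas may quantify over nodes, edge ends, and sets of these. Reachability is MSO-definable, and hence so are ancestry, projection, inducing paths and separation. We use the standard composition theorem [17]. For a fixed quantifier rank, labelled graphs with boundedly many distinguished nodes fall into finitely many *types*, and the type determines which formulas of that rank hold. Types can be computed under gluing along distinguished nodes, adding an isolated distinguished node, adding edges between distinguished nodes, and ceasing to distinguish a node.

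## 3 Integration through the Ancestral Core (IAC) algorithm

Let $G_1,G_2$ be PAGs and let $S=V_1\cap V_2$. The *core* of a diagram $H$ on $V$ is $H[C]$, where $C$ is the set of ancestors of $S$. A diagram $D_i$ on $V_i$ *extends* a core $K$ with node set $C$ if $C\cap V_i$ is ancestral in $D_i$ and
$$D_i[C\cap V_i]=K^{C\cap V_i}.$$
The two projections of any diagram extend its core. Let $\mathrm{glue}(K,D_1,D_2)$ consist of $K$ and all edges of $D_1$ and $D_2$ that are not inside $C$. Let $\mathcal F(K,D_1,D_2)$ be the set of diagrams on $V$ with core $K$ and projections $D_1,D_2$. The procedure is shown as algorithm 1.

---

**Input:** PAGs $G_1,G_2$ on $V_1,V_2$
**Output:** all consistent diagrams on $V$

```
1  for each K that is the core of some consistent diagram do
2      for each D1 that extends K and fits G1 do
3          for each D2 that extends K and fits G2 do
4              Visit(glue(K, D1, D2))

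5  procedure Visit(H)
6      output H
7      for each H' obtained by adding or deleting one edge of H do
8          if H' is in F(K, D1, D2) and pred(H') = H then Visit(H')
```

**Algorithm 1:** The Integration through the Ancestral Core (IAC) algorithm

---

Lines 1–3 choose a core and two projections; their implementation is given in the proof of theorem 3.5. Line 4 builds one diagram with this core and these projections. Lines 5–8 reach all the others by reverse search. The next two lemmas justify these steps and define pred.

**Lemma 3.1.** If $D_1,D_2$ extend a core $K$, then $H^\circ=\mathrm{glue}(K,D_1,D_2)$ belongs to $\mathcal F(K,D_1,D_2)$.

*Proof.* No directed edge enters $C$ from outside, and no edge joins $V_1\setminus C$ to $V_2\setminus C$. So $H^\circ$ is acyclic and has core $K$. The nodes of $V_2\setminus C$ are not ancestors of $V_1$, and no edge joins $C\setminus V_1$ to $V_1\setminus C$. Hence every projection path for $V_1$ with an interior node lies in $K$. The projection onto $V_1$ is therefore $D_1$. The argument for $V_2$ is symmetric. □

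**Lemma 3.2.** Let $H\in\mathcal F(K,D_1,D_2)$ with $H\ne H^\circ$. One can add an edge of $H^\circ$ to $H$, or delete from $H$ an edge not in $H^\circ$, and remain in $\mathcal F(K,D_1,D_2)$.

*Proof.* Call an edge $u \mathbin{*\!\!\to} v$ *crossing into $v$* if $v\notin C$ and no $V_i$ contains both ends. The diagram $H^\circ$ has no crossing edge.

Suppose $H$ has none either. Then for each $v\in V_i\setminus C$, the edges into $v$ are the same in $H$ and in $D_i$. In these diagrams every edge not inside $C$ is into a node outside $C$. So $H=H^\circ$, a contradiction.

Choose a node $v$ with a crossing edge into it, as late as possible in a topological order of $H$. Say $v\in V_1\setminus V_2$. Then $v$ is not an ancestor of $V_2$, since the first $V_2$-node on a directed path from $v$ would have a crossing edge into it. Thus edges into $v$ affect neither the core nor the projection onto $V_2$.

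If $D_1$ has an edge into $v$ that $H$ lacks, add it. This edge belongs to $H^\circ$ and creates no new ancestral relation. Both its ends are in $V_1$, so it lies on no longer projection path for $V_1$.

Otherwise delete a crossing edge into $v$. Any projection path for $V_1$ that used it produced an edge of $D_1$ into $v$, and $H$ contains that edge itself. □

Let $\mathrm{pred}(H)$ be the result of the first such change in a fixed order of all possible edges. It is undefined for $H^\circ$.

**Theorem 3.3** (soundness). For any two PAGs, every diagram output by IAC is consistent.

*Proof.* By lemma 3.1 and the test at line 8, the projections of an output are $D_1$ and $D_2$, which fit the inputs. □

**Theorem 3.4** (completeness). For any two PAGs, IAC outputs every consistent diagram exactly once. Hence the PAGs of its outputs are exactly the consistent PAGs.

*Proof.* A consistent diagram determines one triple $(K,D_1,D_2)$, and lines 1–3 reach this triple once. The map pred reduces the number of edge differences from $H^\circ$. It therefore makes $\mathcal F(K,D_1,D_2)$ a tree rooted at $H^\circ$, which Visit traverses. □

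Our main result is that these guarantees can be met efficiently.

**Theorem 3.5** (polynomial delay). Fix $d,w\ge1$. If $G_1$ and $G_2$ each have degree at most $d$ and treewidth at most $w$, then IAC can be implemented with polynomial delay and polynomial space. In particular, consistency can be decided in polynomial time. For consistent inputs, one can also find in polynomial time all pairs $x,y\in V$ such that $x$ is an ancestor of $y$ in every consistent diagram.

The last assertion includes pairs that are never measured together.

The theorem applies even when no consistent diagram has small treewidth. Let $S$ be the nodes of a grid, and replace each grid edge $ss'$ by $s\to a\leftarrow s'$ with a new node $a$. Measure the new horizontal nodes in one dataset and the new vertical nodes in the other. Both input skeletons are disjoint unions of paths. Descendants inherit marginal dependences, so in a consistent diagram the nodes of $S$ have no proper ancestors, and those of $a$ are among $s,s'$. The dependence of $a$ on each of the independent nodes $s,s'$ then requires an edge. Every consistent diagram thus contains the subdivided grid.

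The proof uses five lemmas. The first describes the nodes that are possible ancestors of an ancestral set but lie outside it.

Let $M$ be a member of a PAG $G$, let $C$ be ancestral in $M$, and let $W$ be the set of possible ancestors of $C$ in $G$. A *cell* is a connected component of $W\setminus C$ under ∘–∘ edges. An *anchor* of a cell $Q$ is a node of $C$ joined to some $v\in Q$ by an edge with a circle at $v$.

**Lemma 3.6.** Every cell has an anchor. Let $\rho:W\to C$ fix $C$ and send each cell to one of its anchors. If an edge $uv$ of $G[W]$ is not inside a cell, then $\rho(u)$ and $\rho(v)$ are equal or adjacent, and each of $u,v$ is within distance 2 of its image.

*Proof.* Take a shortest possibly directed path $v_0,\dots,v_r$ from a node of $Q$ to $C$. By (F2) its consecutive triples are unshielded, so by (F4) it has no collider in $M$. Since $C$ is ancestral, its last edge is into $v_{r-1}$ in $M$. Hence $v_{r-1}\to\dots\to v_0$ in $M$. Each edge $v_jv_{j+1}$ therefore has a circle at $v_j$ in $G$, and all but possibly the last are ∘–∘. So $v_r$ is an anchor of $Q$.

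Repeated use of (F1) gives the following.

(∗) If $u \mathbin{*\!\!\to} v$ in $G$ for some $v\in Q$, then $u$ has an edge into every node of $Q$ and into every anchor of $Q$. In particular, $u$ is neither a node nor an anchor of $Q$.

Thus all edges within $Q$ are ∘–∘. An edge between an anchor and $Q$ is into $Q$ in $M$, so by (∗) it has a circle at that end in $G$.

Any two anchors of $Q$ are adjacent. Otherwise, take a shortest path between them with interior in $Q$. Its consecutive triples are unshielded and its interior marks are circles, so it has no collider in $M$. This is impossible, since both its end edges point into its interior in $M$.

Now consider the edge $uv$. The case $u,v\in C$ is trivial. If $u\in C$ and $v\notin C$, then $u$ is an anchor of the cell of $v$, or $u \mathbin{*\!\!\to} v$ in $G$. In both cases $u$ equals or is adjacent to $\rho(v)$, as required. If $u,v$ lie in different cells, the edge has an arrowhead in $G$, say at $v$. By (∗), $u$ is adjacent to $\rho(v)$. Applying the preceding case to this last edge completes the proof. □

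The next lemma lets us discard the nodes of one input that cannot be ancestors of $S$. Its second condition is related to Zhang's visible edges [18]. Step 2 of its proof adapts the reasoning about discriminating paths and minimal collider paths in [15][19] to a graph not yet known to be maximal.

Say that an ancestral graph *conforms* to a graph $G$ with marks if it has the skeleton of $G$, has every arrowhead and tail of $G$, and has no unshielded collider absent from $G$.

**Lemma 3.7** (extension). Let $W$ be closed under possible ancestors in a PAG $G$. A diagram $D$ on $W$ equals $D^*[W]$ for some $D^*$ that fits $G$ if and only if both of the following hold.

- **(E1)** $\mathrm{MAG}(D)$ conforms to $G[W]$.
- **(E2)** Whenever $v$ is a proper ancestor of $z$ in $D$ and some inducing path of $D$ between them is into $v$, every $u\notin W$ with $u\leftrightarrow v$ in $G$ is adjacent to $z$ in $G$.

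*Proof.* Suppose $D^*$ exists. The set $W$ is ancestral in it, so $\mathrm{MAG}(D)=\mathrm{MAG}(D^*)[W]$, which gives (E1). If $u\leftrightarrow v$ in $G$, then $D^*$ has an inducing path between $u$ and $v$, necessarily into $v$. Joining it to the path in (E2) gives an inducing walk between $u$ and $z$. So they are adjacent.

Conversely, assume (E1) and (E2). Let $M_0$ be a canonical member of $G$, and obtain $M$ by replacing $M_0[W]$ with $\mathrm{MAG}(D)$. The set $W$ is ancestral in $M$. Every bidirected edge of $M$ not inside $W$ is bidirected in $G$.

*Step 1: $M$ is an ancestral graph that conforms to $G$.* The skeleton and the marks are as required. A directed cycle would lie wholly inside or wholly outside $W$, so there is none. A bidirected edge inside $W$ does not join a node to an ancestor, because $\mathrm{MAG}(D)$ is an ancestral graph. The other bidirected edges do not either, by (F2).

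Consider an unshielded collider $a,b,c$ of $M$. If both or neither of its edges lie inside $W$, it is a collider in $G$ by (E1) or (F4). Otherwise, say $a,b\in W$ and $c\notin W$. Then $c\leftrightarrow b$ in $M$, and hence in $G$. By (F1), the edge $ab$ has no circle at $b$. So the triple is again a collider in $G$.

*Step 2: every minimal collider path of $M$ is a collider path of $G$.* Let the path be $p_0,\dots,p_{m+1}$. Call an interior index $i$ *bad* if $p_i$ is not a collider on it in $G$. For a bad $i$, step 1 shows that $p_{i-1}$ and $p_{i+1}$ are adjacent. By minimality their edge is directed in $M$. Say that $i$ *points right* if $p_{i-1}\to p_{i+1}$, and *points left* otherwise.

Suppose $i$ points right. Let $j<i$ be the largest index for which $p_j$ is not a parent of $p_{i+1}$ in $M$. It exists because $p_0\to p_{i+1}$ would contradict minimality, and $j\le i-2$. The nodes $p_j,p_{i+1}$ are nonadjacent. Indeed, a bidirected edge would contradict minimality, while $p_{i+1}\to p_j$ would make $p_{j+1}$ an ancestor of $p_j$ despite $p_j \mathbin{*\!\!\to} p_{j+1}$.

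We claim that some index strictly between $j$ and $i$ is bad. Suppose not, and consider the paths $p_j,\dots,p_h,p_{i+1}$ for $h=j+1,\dots,i$ in turn. The first is an unshielded triple. By induction, each later one is discriminating for $p_h$ in every member of $G$. By (F4), $p_h$ is then a collider on it in all members or in none.

- If $h<i$, it is a collider in none, because $M$ has $p_h\to p_{i+1}$ and conforms to $G$. As $p_{h-1} \mathbin{*\!\!\to} p_h$ in $G$, every member has $p_h\to p_{i+1}$. This continues the induction.
- If $h=i$, it is a collider in none, because $i$ is bad. Every member then has $p_i\to p_{i+1}$ or $p_i\to p_{i-1}\to p_{i+1}$, and so has $p_i\to p_{i+1}$. But $M$ has an arrowhead at $p_i$ on this edge, contradicting step 1.

This proves the claim. The mirror image holds for indices that point left.

If bad indices exist, the first must point left and the last must point right. So there are bad indices $l<i$, with none between them, such that $l$ points left and $i$ points right. By the claim, $p_l,\dots,p_{i-1}$ are parents of $p_{i+1}$, and $p_{l+1},\dots,p_i$ are parents of $p_{l-1}$. The subpath from $p_{l-1}$ to $p_{i+1}$ is thus inducing in $M$.

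The edge $p_ip_{i+1}$ is bidirected in $M$, since $p_{i+1}\to p_i$ would make $p_{i-1}$ an ancestor of $p_i$ despite $p_{i-1}\leftrightarrow p_i$. It is not bidirected in $G$. Otherwise the edge $p_{i-1}p_i$ would have a circle at $p_i$, as $i$ is bad, and (F1) would give $p_{i+1} \mathbin{*\!\!\to} p_{i-1}$. Hence $p_{i+1}\in W$. Symmetrically, $p_{l-1}\leftrightarrow p_l$ in $M$ and $p_{l-1}\in W$.

The inducing subpath therefore lies in $\mathrm{MAG}(D)$, so its endpoints are adjacent. If $p_{l-1}\to p_{i+1}$, then $p_i$ is an ancestor of $p_{i+1}$, which is impossible. The reverse direction is excluded in the same way. So the endpoints are joined by a bidirected edge, contradicting minimality.

*Step 3: $M$ is maximal.* Suppose that nonadjacent $x,y$ have an inducing path in $M$. Pass to a minimal collider subsequence. By step 2 it is a collider path in $G$, and its nodes are possible ancestors of $\{x,y\}$.

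Apply lemma 3.6 to $M_0$ and the set $C'$ of ancestors of $\{x,y\}$ in $M_0$. An edge from a cell to an anchor cannot be ∘→, since $M_0$ is canonical and $C'$ is ancestral. So every interior node of our path lies in $C'$ or is joined to $C'$ by a ∘–∘ path.

We can slide an interior node $v$ of a collider walk in $G$ along an edge $v$ ∘–∘ $v'$ and retain a collider walk. Indeed, $u \mathbin{*\!\!\to} v$ implies $u \mathbin{*\!\!\to} v'$ by (F1). If $u\leftrightarrow v$, then also $u\leftrightarrow v'$, for otherwise the path $u,v',v$ would violate (F2). Sliding every interior node into $C'$ produces an inducing walk between $x$ and $y$ in $M_0$, a contradiction.

*Step 4: $M$ is a member of $G$.* By step 2, every minimal collider path of $M$ is a collider path of $M_0$. By (F5), every minimal collider path of $M_0$ is a collider path of $G$, and hence of $M$. These two inclusions force the minimal collider paths of $M$ and $M_0$ to coincide. Now apply (F5).

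*Step 5: extending $D$.* Let $D^*$ consist of $D$ and the edges of $M$ not inside $W$. It has the same ancestral relations as $M$, and nodes adjacent in $M$ have an inducing path in $D^*$. It remains to show that no other pair has one.

For every inducing path of $D$, add to $D^*$ an edge with the same endpoints and end marks. The resulting diagram $D^+$ has the skeleton and ancestral relations of $M$. Suppose two nonadjacent nodes have an inducing path in $D^+$, and let $p$ be a shortest one.

Suppose an interior node $v$ of $p$ is an ancestor of a neighbour $z$ on $p$, and let $u$ be its other neighbour. Acyclicity forces the edge $vz$ on $p$ to be bidirected. It is not an edge of the ancestral graph $M$, so $v,z\in W$.

- If $u\in W$, join the inducing paths of $D$ represented by $uv$ and $vz$. This yields an edge $u \mathbin{*\!\!\to} z$ of $D^+$, which is into $u$ if the edge $uv$ was.
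- If $u\notin W$, then $u\leftrightarrow v$ in $G$, so $u,z$ are adjacent by (E2). Their edge is not $u\to z$, since $W$ is ancestral. It is not $z\to u$, since $v$ is not an ancestor of $u$. So it is $u\leftrightarrow z$.

In both cases $p$ can be shortened. Thus no interior node of $p$ is an ancestor of a neighbour on $p$. The same sequence of nodes is then an inducing path in $M$, contradicting step 3. Hence $\mathrm{MAG}(D^*)=M$. □

We turn to treewidth. The following is a routine consequence of the composition theorem.

**Lemma 3.8.** Fix $t,\Delta$ and an MSO formula $\psi(x,y)$. Let $J$ be a labelled graph of treewidth at most $t$, and suppose $\psi$ defines a graph $R$ of degree at most $\Delta$ on its nodes. Then the treewidth of $J\cup R$ is bounded in terms of $t,\Delta,\psi$.

*Proof.* Take a tree decomposition of $J$ whose tree has degree at most 3. Assign each node to one bag containing it. An edge of the tree splits $J$ into two parts glued along at most $t+1$ nodes. For $x,y$ assigned to opposite sides, $\psi(x,y)$ depends only on the types of the two parts with $x$ and $y$ also distinguished. Let $\tau$ bound the number of types.

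Nodes of the same type on one side have the same $R$-neighbours on the other. A type with such a neighbour has at most $\Delta$ nodes, so at most $\tau\Delta^2$ edges of $R$ cross the split. For each edge $xy$ of $R$, add $x$ to all bags on the tree path between the bags assigned to $x$ and $y$. This decomposes $J\cup R$, and each bag gains at most $3\tau\Delta^2$ nodes. □

For the rest of this section, $G_1,G_2$ are as in theorem 3.5. Let $W$ be the set of possible ancestors of $S$ in $G_2$. Let $U=G_1\cup G_2[W]$, a graph on $V'=V_1\cup W$.

**Lemma 3.9** (width of the core). There is a constant $t=t(d,w)$ such that, for the core $K$ of any consistent diagram $H$, the graph $K\cup U$ has treewidth at most $t$ and has the same connected components as $U$.

*Proof.* Here "bounded" means bounded in terms of $d,w$. Let $C$ be the node set of $K$ and let $B=C\setminus V_1$. Note that $B\subseteq W$. Put $L=K\cup G_1$. The graph $L[B]$ is a subgraph of $G_2$, so it has treewidth at most $w$.

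*Step 1: contracting $L$ onto $G_1$.* For each $b\in B$ choose a child in $C$. Following the chosen children leads to a first node $\pi(b)\in V_1$. Put $\pi(x)=x$ for $x\in V_1$.

For every edge $uv$ of $L$, the nodes $\pi(u),\pi(v)$ are equal or adjacent in $G_1$. This is clear for edges of $G_1$. An edge of $K$, together with the chosen paths from its ends, gives a collider-free walk between $\pi(u)$ and $\pi(v)$ with interior outside $V_1$. If they are distinct, this yields an edge of $H^{V_1}$.

Each $x\in V_1\cap C$ has at most $d$ parents in $B$. To see this, let $z$ be the first $V_2$-node on a directed path from $x$ to $S$, possibly $x$ itself. All those parents are adjacent to $z$ in $G_2$. Consequently $\pi^{-1}(x)\setminus\{x\}$ is a disjoint union of at most $d$ connected subsets of $B$, which we call *branches*.

Continue the chosen path from $b$ through $\pi(b)$ to some $s\in S$. Its projections connect $b$ to $s$ in $G_2[W]$ and $\pi(b)$ to $s$ in $G_1$. So $b$ and $\pi(b)$ are connected in $U$. Every edge of $K$ therefore lies within a component of $U$, which proves the assertion about components.

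*Step 2: small separators in $L$.* We use a theorem of Ding and Oporowski [20]. A graph of bounded degree and treewidth has a partition into sets of bounded size, indexed by the nodes of a forest, such that each edge lies within a set or joins sets adjacent in the forest. Apply it to $G_1$, with size bound $c$. Delete forest edges that carry no edge of $G_1$, so that the forest has degree at most $cd$. Pull the partition back to $L$ by $\pi$. It has the same adjacency property, and each part consists of at most $c$ nodes of $V_1$ and at most $cd$ branches.

Root each tree of the forest and put $q=w+2$. A *slab* consists of a forest node whose depth is divisible by $q$, together with its descendants at distance less than $q$. Each slab has at most $m$ forest nodes, for a bounded $m$. The slabs themselves form a rooted forest of bounded degree.

Let $L_\sigma$ be the subgraph of $L$ induced by the parts in slab $\sigma$. A path in $L_\sigma$ *traverses* it if it runs from relative depth $0$ to relative depth $q-1$. We claim that there are at most
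$$cm+(q-1)(cdm)^q$$
disjoint traversing paths.

At most $cm$ disjoint paths meet $V_1$. Every other traversing path lies in $B$ and meets a branch at each of the $q$ depths. If the bound failed, then $q$ disjoint paths $P_1,\dots,P_q$ in $B$ would all meet the same $q$ disjoint branches $Q_1,\dots,Q_q$. The sets $P_i\cup Q_j$ are connected and pairwise intersect. By the Helly property for subtrees, some bag of any tree decomposition of $L[B]$ meets them all. But a set of at most $w+1$ nodes misses some $P_i$ and some $Q_j$. This proves the claim.

By Menger's theorem, $L_\sigma$ has a set $Z_\sigma$ of bounded size that meets all its traversing paths.

*Step 3: $L$ has bounded treewidth.* Let $Z=\bigcup_\sigma Z_\sigma$. Give each slab $\sigma$ the bag consisting of all $Z_{\sigma'}$ with $\sigma'$ at distance at most 2 from $\sigma$. These bags have bounded size and decompose $L[Z]$.

Let $F$ be a component of $L-Z$, and let $\sigma$ be the highest slab it meets. A path in $F$ from $\sigma$ to a grandchild slab would contain a path traversing a child slab, and so would meet $Z$. Hence $F$ lies within $\sigma$ and its children. It therefore has boundedly many nodes in $V_1$. The rest of $F$ lies in $B$, so $F$ has bounded treewidth.

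All neighbours of $F$ belong to the bag of $\sigma$. Add this bag to every bag of a decomposition of $F$, and attach the result at $\sigma$. Doing this for all $F$ gives a decomposition of $L$ of bounded width.

*Step 4: adding $G_2[W]$.* The set $C\cap V_2$ is ancestral in $H^{V_2}$. So the skeleton of $G_2[C\cap V_2]$ is that of $\mathrm{MAG}(K^{C\cap V_2})$. This skeleton has degree at most $d$, and it is defined by a fixed MSO formula once $L$ is labelled with $K$ and $V_2$. By lemma 3.8, $L\cup G_2[C\cap V_2]$ has a decomposition of bounded width.

Apply lemma 3.6 to $G_2$, its member $\mathrm{MAG}(H^{V_2})$, and $C\cap V_2$. The possible ancestors of this set are exactly $W$. For $a\in C\cap V_2$, let $R_a$ consist of the nodes $v\in W\setminus C$ with $\rho(v)=a$ that are within distance 2 of $a$ in $G_2$. Then $|R_a|\le d^2$. Add $R_a$ to every bag containing $a$. By lemma 3.6, this covers all edges of $G_2[W]$ that are not inside a cell.

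Finally, for each cell $Q$ mapped to $a$, take a decomposition of $G_2[Q]$ of width at most $w$. Add $R_a$ to all its bags and attach it to a bag containing $a$. The result decomposes $K\cup U$ and has bounded width. □

The last lemma searches for a graph whose tree decomposition is not known in advance. It is a version with costs of the supergraph theorem of [10], and we include a proof. The *state* of a pair of nodes is either "nonedge" or an edge with specified labels.

**Lemma 3.10.** Fix $t,\Delta$ and an MSO sentence $\varphi$. Suppose we are given a graph $U$ of degree at most $\Delta$, permitted labels for each node, and permitted states with integer costs for each pair. Consider the permitted labelled graphs $J\supseteq U$ on the same nodes that have the same components as $U$, have treewidth at most $t$, and satisfy $\varphi$. In polynomial time we can decide whether one exists and compute the least total cost.

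*Proof.* Forbid the nonedge state on edges of $U$, and first suppose $U$ is connected. A *block* is a pair $(X,Y)$, where $|X|\le t+1$ and $Y$ is a union of components of $U-X$. There are polynomially many blocks, since $U-X$ has at most $\Delta(t+1)+1$ components.

For each block and each type, we compute the least cost of a graph of that type on $X\cup Y$, with $X$ distinguished, that can be built by the rules below. In such a graph exactly the pairs meeting $Y$ have been assigned states. We start from the empty graph.

- *Introduce* a new labelled node into $X$, assigning nonedges between it and $Y$.
- *Forget* $v\in X$: assign states to its pairs with the rest of $X$, and move it to $Y$.
- *Join* graphs for $(X,Y_1)$ and $(X,Y_2)$ that agree on the labels of $X$, where $Y_1,Y_2$ are disjoint and nonempty. Assign nonedges between $Y_1$ and $Y_2$.

Only permitted choices that produce blocks are used. Each rule increases $|X|+2|Y|$ and determines the new type and the added cost. So the table can be filled in polynomial time.

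A derivation gives a tree decomposition of width at most $t$. Conversely, a nice tree decomposition of any permitted $J$ gives a derivation. At each of its nodes the bag $X$ separates the forgotten set $Y$ from the rest of $J$, and hence from the rest of $U$. So $(X,Y)$ is a block. The answer is read from the entries where $X=\emptyset$ and $Y$ contains all nodes.

For disconnected $U$, check that nonedges are permitted between components and add their costs. Then combine the final tables of the components one at a time by disjoint union. □

*Proof of theorem 3.5.* Call a diagram $D$ on $V'$ a *partial solution* if $D^{V_1}$ fits $G_1$ and $D^W$ satisfies (E1) and (E2) for $G_2$. We establish two facts.

(a) *Every partial solution $D$ equals $H[V']$ for a consistent $H$ in which $V'$ is ancestral.* Extend $D^W$ by lemma 3.7 to a diagram $D^*$ that fits $G_2$. Let $H$ consist of $D$ and the edges of $D^*$ not inside $W$. As $W$ is ancestral in $D^*$, the graph $H$ is acyclic and $V'$ is ancestral in it. So $H^{V_1}=D^{V_1}$. The new edges have both ends in $V_2$, so $H^{V_2}=D^*$.

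(b) *Let $H$ be consistent, with core $K$. There is a partial solution with core $K$, with skeleton inside $K\cup U$, and with no ancestral relation absent from $H$.* Take $H^\circ[V']$, where $H^\circ=\mathrm{glue}(K,H^{V_1},H^{V_2})$. The set $V'$ is ancestral in $H^\circ$. By lemma 3.1, the projections of $H^\circ[V']$ onto $V_1$ and $W$ are therefore $H^{V_1}$ and $H^{V_2}[W]$. By lemma 3.7 it is a partial solution. The other properties follow from the definition of glue.

Now apply lemma 3.10 to $U$, with $\Delta=2d$ and $t$ from lemma 3.9. Prescribed labels record:

- the sets $V_1$ and $W$;
- a canonical member of $G_1$, and the marks of $G_2[W]$;
- for each ordered adjacent pair $(v,z)$ of $G_2[W]$, whether some $u\notin W$ with $u\leftrightarrow v$ in $G_2$ is nonadjacent to $z$.

Free labels record a diagram $D$ supported on the edges of $J$, and a set $C$. One fixed MSO sentence says that $D$ is a partial solution and that $C$ is the set of ancestors of $S$. In this sentence, fitting $G_1$ is expressed as having the same separations within $V_1$ as the canonical member.

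Restrictions on membership in $C$, and on the edges of $D$ within $C$, can be imposed through the permitted labels and states. By (a), (b) and lemma 3.9, we can thus decide in polynomial time whether a partial specification of a core is realized by a consistent diagram.

To implement line 1, branch first on the membership of each node in $C$, and then on the edges between each pair in $C$. Enter only branches that pass this test. The search tree has depth $O(n^2)$, bounded branching, and no dead ends, so the cores are listed with polynomial delay.

Lines 2 and 3 branch on pairs in the same way. A diagram that fits $G_i$ is supported on the skeleton of $G_i$. The test is therefore lemma 3.10 applied to that skeleton, with no further edges permitted. These loops are nonempty for every core from line 1.

Membership in $\mathcal F(K,D_1,D_2)$ and the map pred are computable in polynomial time. Visit has depth $O(n^2)$ and produces an output at every call. The whole algorithm thus has polynomial delay and uses polynomial space.

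Finally, assume the inputs are consistent and consider $x,y\in V$. Exchanging the inputs if necessary, let $y\in V_1$. By (a) and (b), $x$ fails to be an ancestor of $y$ in some consistent diagram exactly when $x\notin V'$ or this happens in some partial solution supported on $K\cup U$, where $K$ is its core. Label $x$ and $y$, add this condition to the sentence, and apply lemma 3.10 once more. □

As with ION, the procedure is asymptotically correct when its inputs come from an asymptotically correct PAG learner.

## 4 Results for more than two datasets

With more inputs, we restrict the treewidth of the output. In return we can list PAGs without repetition and allow the inputs to conflict.

Fix $k,d,w$. Let $G_1,\dots,G_k$ be graphs with arbitrary marks, which need not be valid PAGs. For a PAG $P$ on $V$, let $P_i$ be the PAG of the projection of any member onto $V_i$. Call $P$ *admissible* if it has treewidth at most $w$ and each $P_i$ has degree at most $d$ and contains every adjacency of $G_i$. Its *disagreement* is the number of pairs on which $P_i$ and $G_i$ differ, summed over $i$. This allows for wrong marks and omitted edges in the inputs, but not for spurious edges.

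**Theorem 4.1.** If the union of the input skeletons is connected, then the admissible PAGs of least disagreement can be listed, each exactly once, with polynomial delay and polynomial space. In particular, if the inputs are also PAGs of degree at most $d$, the consistent PAGs of treewidth at most $w$ can be listed in this way.

*Proof.* Let $U$ be the union. If its degree exceeds $kd$, nothing is admissible. Otherwise let $P$ be admissible, and let $M$ be a member, labelled with the sets $V_i$. The graph $R=\bigcup_iP_i$ is MSO-definable in $M$ and has degree at most $kd$. By lemma 3.8, $J=P\cup R$ has treewidth bounded in terms of $k,d,w$. It contains $U$.

Apply lemma 3.10, with labels for the sets $V_i$ and the graphs $M,P,P_1,\dots,P_k$. The sentence says that $M$ is a MAG of treewidth at most $w$, that $P$ is its PAG, and that each $P_i$ is the PAG of its projection. Treewidth at most $w$ is MSO-definable by finitely many excluded minors [17]. The adjacencies of the PAGs are defined by inducing paths. Their marks are defined by quantifying over all markings of the same skeleton that form a MAG with the required separations.

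Disagreement is a sum of costs of pairs. We can therefore compute its minimum under any partial specification of $P$. Branch on the edges of $P$, pair by pair, and keep only branches that attain the overall minimum. There are no dead ends, and distinct leaves give distinct PAGs.

For the last assertion, the PAGs in question are exactly the admissible ones of disagreement zero. If the minimum is positive, output nothing. □

Unless P = NP, theorem 3.5 cannot be extended to every fixed number of datasets.

**Theorem 4.2.** There is a constant $k$ such that deciding the consistency of $k$ PAGs is NP-hard, even if each has degree at most 2 and components of at most four nodes.

*Proof.* Start with a 3-SAT formula. Replace a variable with $r$ occurrences by a cycle of implications on $5r$ copies, using every fifth copy for one occurrence. Each variable now lies in at most three clauses, and the incidence graph has no cycle of length at most 8. Give the three copies in each original clause the *levels* 1, 2, 3. Extend this greedily to the other copies, so that the variables of every clause have distinct levels.

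We first use many small PAGs. For a variable $v$, take nodes $v,[v],[\neg v]$ and the PAG $[v]$ ∘–∘ $v$ ∘–∘ $[\neg v]$. For a clause with literals $\ell_1,\dots,\ell_r$ on variables $v_1,\dots,v_r$ in increasing order of level, take the following.

- For each $j<r$, the PAG of the DAG with edges $[\ell_j]\to z\to z'\to v_{j+1}$ and $[\ell_j]\to v_{j+1}$, where $z,z'$ are new.
- For a new node $y$, the PAG $y$ ∘–∘ $v_1$ and the edgeless PAG on $\{y,[\ell_r]\}$.

Every member of the four-node PAG has $[\ell_j]\to v_{j+1}$. Indeed, an arrowhead at $[\ell_j]$ on that edge would force $[\ell_j]\to z\to z'\to v_{j+1}$ by (F4), which is impossible in an ancestral graph.

Suppose a consistent diagram exists. Each $v$ is an ancestor of $[v]$ or $[\neg v]$; choose one such literal and make it false. If all literals of a clause were false, then $v_1$ would be an ancestor of $[\ell_r]$. The marginal dependence of $y$ on $v_1$ would pass to $[\ell_r]$, contradicting the edgeless PAG. So the formula is satisfied.

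Conversely, take a satisfying assignment. Let $H$ have $v\to[\ell]$ for each false literal $\ell$ on $v$, and $v\leftrightarrow[\ell]$ for each true one. Add the four-node DAGs and the edges $y\to v_1$. By the levels, $H$ is acyclic and its directed paths have length at most 10.

The projection onto each variable triple consists of its two given edges, since $[\ell]$ has no other incoming edge. The projection onto each four-node set is the given DAG, possibly with $[\ell_j]\leftrightarrow v_{j+1}$, which does not change its MAG. A directed path from $v_1$ to $[\ell_r]$ passes through at most two of the four-node DAGs. By the girth condition, they must belong to the same clause as $y$. The path would thus require all literals of that clause to be false. So $y$ and $[\ell_r]$ are marginally separated, and $H$ is consistent.

It remains to merge the inputs. The skeleton of $H$ has bounded degree and does not depend on the assignment. Its collider-free paths have length at most 21, and each node lies in boundedly many small PAGs. Greedily colour the small PAGs with a constant number $k$ of colours, so that any two of the same colour are at distance more than 21 in this skeleton. Merge each colour class by disjoint union. The projection of $H$ onto a class is the disjoint union of its projections onto the pieces, so $H$ remains consistent. Conversely, consistency with the merged PAGs implies consistency with the small ones. □

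## 5 Conclusions

For two PAGs of bounded degree and treewidth, sound and complete integration needs only polynomial delay and polynomial space. All entailed causal relationships can be found in polynomial time. These bounds hold however many variables are unshared, because the ancestors of the overlap inherit bounded treewidth from the inputs even when the whole structure does not. For a fixed number of sparse inputs with connected union, a treewidth bound on the output permits both listing PAGs and resolving conflicts caused by wrong marks or omitted edges.

Several limitations remain. The constants and exponents are very large, and we make no claim about practical running time. Theorem 3.5 lists diagrams, many of which may share a PAG; we list distinct PAGs with polynomial delay only under the hypotheses of theorem 4.1. We have not determined the least $k$ for which theorem 4.2 holds, and in particular the case of three datasets is open.
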